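# Arbitrarily slow convergence of an SQP method with upper-$\mathcal C^2$ objective for most linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the sequential quadratic programming (SQP) method of Wang, Aravena and Petra converges when the linear part of the cost is typical. If the objective has a Lipschitz gradient, almost every cost vector gives a linear rate. We show that for upper-$\mathcal C^2$ objectives no rate survives. Given any sequence $\varepsilon_k\to0$ in $(0,1/2]$, we construct a continuously differentiable upper-$\mathcal C^2$ expected recourse function and a convex compact set in $\mathbb R^6$ with the following property. For all but an arbitrarily small fraction of the cost vectors in a cube, the problem has exactly one Karush–Kuhn–Tucker (KKT) point and grows quadratically around it. Yet the iterates, started anywhere in a fixed open set, are at distance at least $\varepsilon_k$ from that point at every iteration $k$. The Kurdyka–Łojasiewicz property fails for all these costs. A second example gives the same lower bound for all admissible step sizes, with unbiased gradient errors of arbitrarily small variance.

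## 1. Introduction

This paper concerns the family of optimization problems

$$
\underset{x\in C}{\text{minimize}}\quad r_v(x)=r(x)-v^Tx, \tag{1.1}
$$

where $C\subset\mathbb R^n$ is convex and compact, $v$ is a vector of linear costs, and $r(x)=\mathbb E[R(x,\xi)]$ is upper-$\mathcal C^2$. The curvature of such a function is bounded from above, but possibly not from below [2]. Value functions of second-stage problems are the motivating example.

Wang, Aravena and Petra [1] proposed a stochastic SQP method for this class, building on the deterministic method of [3]. They showed that accumulation points are KKT points with probability 1, under a summable variance condition or an adaptive sampling condition. They give no rate. The usual descent argument needs only an upper bound on curvature, so one might expect this class to behave like functions with Lipschitz gradients in other respects too.

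Rates for the iterates of descent methods usually come from an error bound [4, 5] or from the Kurdyka–Łojasiewicz (KL) property [6]. For the difference-of-convex (DC) algorithm, see [7]. These properties can fail even for smooth convex functions [8, 9]. The classical remedy is to perturb the linear cost. Generic perturbations of smooth nonlinear programs are nondegenerate [10], and so are those of semialgebraic problems [11]. If $\nabla r$ is Lipschitz, almost every $v$ gives a linear rate on any convex compact set (Proposition 2.2). Random perturbations also improve the complexity bounds of first-order methods [12]. For general DC functions, the dimension bound of Fu, Pokorný and Rataj on the graph of the subdifferential [13] points in the same direction.

This suggests a question. *Does a typical cost vector guarantee a rate of convergence for the method of [1]?*

We show that it does not. Our main result, Theorem 5.4, gives arbitrarily slow convergence for all but an arbitrarily small fraction of the costs in a cube. The objective is $\mathcal C^1$, so no choice of subgradients is involved. The limit is the only KKT point, and the objective grows quadratically around it.

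The counterexamples in [8, 9], and those for subgradient dynamics in [14, 15], each concern a single objective. The example of Li [16] persists on an open set of linear costs, but it concerns attraction to a point that is not a minimizer. We know of no earlier DC problem that defeats a prescribed rate, or lacks the KL property, on a set of costs of positive measure.

The construction has two ingredients. First, the boundary of $C$ and the objective have their curvature concentrated on the same thin Cantor set. A tiny shift of one against the other stalls the iteration far from the solution. Second, the shift depends on auxiliary variables. It vanishes at their limit but is positive at every iterate. To arrange this for most $v$, we confine each auxiliary iterate to finitely many lines, although the limits fill a set of positive area.

Section 2 fixes notation and records the Lipschitz case. Section 3 constructs the feasible set. Sections 4 and 5 treat stochastic and exact gradients, respectively. Section 6 concludes.

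## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of a set $A$. The projection onto $C$, its normal cone and its indicator function are $P_C$, $N_C$ and $i_C$.

A function $r$ is upper-$\mathcal C^2$ with modulus $\rho>0$ if $\frac\rho2\|x\|^2-r(x)$ is convex [2, Theorem 10.33]. All objectives below are $\mathcal C^1$, so this means

$$
r(x+d)\le r(x)+\nabla r(x)^Td+\tfrac\rho2\|d\|^2. \tag{2.1}
$$

A point $x\in C$ is a KKT point of (1.1) if $0\in\nabla r_v(x)+N_C(x)$. Equivalently, $x=P_C(x-\nabla r_v(x))$.

For problem (1.1), the method of [1] minimizes $\bar g_k^Td+\frac{\alpha_k}2\|d\|^2$ subject to $x^{(k)}+d\in C$ and takes the full step:

$$
x^{(k+1)}=P_C\big(x^{(k)}-\bar g_k/\alpha_k\big),\qquad \rho\le\alpha_k\le\bar\alpha. \tag{2.2}
$$

Here $\bar g_k$ is a conditionally unbiased estimate of $g_k=\nabla r_v(x^{(k)})$. Its conditional variance is at most $M_k$, where $\sum M_k<\infty$. Under adaptive sampling the bound is instead $\eta\alpha_k\|d_k\|^2$, where $d_k$ is the step computed with $g_k$. Exact gradients satisfy both conditions.

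The function $F=r_v+i_C$ has the KL property at $x^*$ if

$$
\varphi'\big(F(x)-F(x^*)\big)\operatorname{dist}\big(0,\nabla r_v(x)+N_C(x)\big)\ge1 \tag{2.3}
$$

for all $x\in C$ near $x^*$ with $F(x)>F(x^*)$. Here $\varphi$ is some continuous, concave, increasing function on an interval $[0,c)$, of class $\mathcal C^1$ on $(0,c)$, with $\varphi(0)=0$ [6].

The following lemma is a pathwise form of the convergence theorem of [1].

**Lemma 2.1.** *If $\sum\|\bar g_k-g_k\|^2<\infty$, then $x^{(k+1)}-x^{(k)}\to0$ and every accumulation point of (2.2) is a KKT point.*

*Proof.* The step $\bar d=x^{(k+1)}-x^{(k)}$ satisfies $\bar g_k^T\bar d\le-\alpha_k\|\bar d\|^2$. By (2.1),

$$
r_v(x^{(k+1)})-r_v(x^{(k)})\le-\tfrac\rho4\|\bar d\|^2+\tfrac1\rho\|\bar g_k-g_k\|^2. \tag{2.4}
$$

Summation shows that the steps tend to zero. Now pass to the limit in $-\bar g_k-\alpha_k\bar d\in N_C(x^{(k+1)})$. ∎

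The next statement serves only as a benchmark. It combines Robinson's normal map [17] with the argument of Luo and Tseng [4], and we claim no novelty for it.

**Proposition 2.2.** *Suppose that $\nabla r$ is Lipschitz, $\bar g_k=g_k$ and $\alpha_k=\alpha\ge\rho$. For almost every $v$, every sequence (2.2) converges R-linearly.*

*Proof.* The map $G(y)=\nabla r(P_Cy)+\alpha(y-P_Cy)$ is Lipschitz. By Rademacher's theorem and the area formula, for almost every $v$ it has an invertible derivative at every solution of $G(y)=v$. The solution set is then compact and discrete, hence finite. Near each solution $y^*$ we have $\|y-y^*\|=O(\|G(y)-v\|)$.

Put $y^{(k+1)}=x^{(k)}-g_k/\alpha$. Then $\|G(y^{(k+1)})-v\|=O(\|d_k\|)$. By Lemma 2.1, the bounded sequence $y^{(k)}$ has vanishing increments and accumulates only at solutions. It therefore converges to a solution $y^*$. With $x^*=P_Cy^*$ we obtain $\|x^{(k+1)}-x^*\|=O(\|d_k\|)$. Since $y^{(k+1)}-x^{(k+1)}\in N_C(x^{(k+1)})$,

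$$
r_v(x^{(k+1)})-r_v(x^*)\le\big(G(y^{(k+1)})-v\big)^T(x^{(k+1)}-x^*)+O(\|x^{(k+1)}-x^*\|^2)=O(\|d_k\|^2).
$$

By (2.4), the objective gaps decay geometrically. So do $\|d_k\|$ and $\|x^{(k+1)}-x^*\|$. ∎

For the rest of the paper, fix $\delta\in(0,1)$ and a sequence $\varepsilon_k\in(0,1/2]$, $k\ge0$, that tends to zero. Enlarging its terms if necessary, we assume $\varepsilon_k\ge1/(k+2)$.

## 3. A convex set constraint that stalls the iteration

### 3.1. Set description

Let $\omega_0=1$ and $0<\omega_i\le\omega_{i-1}/4$. The interval $[0,1]$ has generation $0$. Each interval of generation $i-1$ contains two closed intervals of generation $i$, of length $\omega_i$, placed at its two ends. Distinct intervals of generation $i$ are at least $\omega_{i-1}/2$ apart.

Let $\xi$ be a random variable that lies in each interval of generation $i$ with probability $2^{-i}$. Its distribution function $U$ is continuous. Define

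$$
u(t)=\mathbb E[(t-\xi)_+]=\int_0^tU(t')\,dt',\qquad D=\{(t,h):0\le t\le1,\ u(t)\le h\le1\}.
$$

The function $u$ is convex, nondecreasing and $\mathcal C^1$. It is strictly increasing on $[0,1]$. The set $D$ is convex and compact.

For a cost $(a,-b)$ in the square $T=[0.55,0.75]\times[-2,-1.8]$ and a shift $\sigma\ge0$, put

$$
\phi_\sigma(t,h)=bh-at-u(t-\sigma),\qquad q=\frac a{b-1}\in\left(\tfrac12,1\right).
$$

Let $T_0$ be the set of costs in $T$ for which there is $c>0$ with

$$
\operatorname{dist}(q,2^{-i}\mathbb Z)\ge c\,4^{-i}\quad\text{for all }i\ge1. \tag{3.1}
$$

By the Borel–Cantelli lemma and Fubini's theorem, $|T_0|=|T|$.

Fix a cost in $T_0$. Then $q$ is not a dyadic rational, so the equation $U(t)=q$ confines $t$ to one interval of each generation. It therefore has a unique solution $t^*$. Put $z^*=(t^*,u(t^*))$.

### 3.2. Convergence analysis

Without a shift, the planar problem is well behaved.

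**Lemma 3.1.** *The point $z^*$ is the only KKT point of $\phi_0$ on $D$. There is $\mu>0$ such that, for all $z\in D$ and $\sigma\ge0$,*

$$
\phi_\sigma(z)\ge\phi_0(z)\ge\phi_0(z^*)+\mu\|z-z^*\|^2.
$$

*Proof.* A KKT point $(t,h)$ minimizes the linear function $bh'-(a+U(t))t'$ over $(t',h')\in D$. Hence $h=u(t)$, and $t$ minimizes $bu(t')-(a+U(t))t'$ over $[0,1]$. The derivative of this function at $t'=t$ is $(b-1)(U(t)-q)$. It is negative if $t=0$ and positive if $t=1$. Thus $t$ is interior and $U(t)=q$.

The first inequality holds because $u$ is nondecreasing. For the second, write

$$
\phi_0(z)-\phi_0(z^*)=b\,(h-u(t))+(b-1)\int_{t^*}^t(U(t')-q)\,dt'.
$$

If $\omega_i<|t'-t^*|\le\omega_{i-1}$, then $t'$ lies outside the interval of generation $i$ that contains $t^*$. By (3.1) and $\omega_{i-1}\le4^{1-i}$,

$$
|U(t')-q|\ge c\,4^{-i}\ge\tfrac c4|t'-t^*|.
$$

The integral is therefore at least $\frac c8|t-t^*|^2$. The claim follows because $0\le h-u(t)\le1$ and $|h-u(t^*)|\le h-u(t)+|t-t^*|$. ∎

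Since $q>1/2$, the interval of generation $i\ge1$ that contains $t^*$ is not the leftmost one. Let $\tau_i$ be the right endpoint of the preceding interval of that generation. Then

$$
\omega_1\le\tau_i\le t^*-\omega_{i-1}/2. \tag{3.2}
$$

Put $E_i=\{(t,h)\in D:h\le u(\tau_i)\}$. Every point of $E_i$ has $t\le\tau_i$.

The next lemma shows that a shift of size $\omega_i$ keeps the iterates at distance at least $\omega_{i-1}/2$ from $z^*$. The ratio of these two lengths is at our disposal.

**Lemma 3.2.** *If $\sigma\ge\omega_i$ and $\alpha>0$, the map $z\mapsto P_D(z-\nabla\phi_\sigma(z)/\alpha)$ sends $E_i$ into itself. In particular, $E_i$ contains a KKT point of $\phi_\sigma$ on $D$.*

*Proof.* Write $\tau=\tau_i$ and $l=U(\tau)$. Then $q<l+2^{-i}$ and $U(\tau-\omega_i)=l-2^{-i}$. For $z=(t,h)\in E_i$, the bound $b\le2$ gives

$$
a+U(t-\sigma)\le(b-1)(l+2^{-i})+l-2^{-i}\le bl. \tag{3.3}
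$$

The image $z^+=(t^+,h^+)$ minimizes $\nabla\phi_\sigma(z)^Tz'+\frac\alpha2\|z'-z\|^2$ over $z'\in D$. Suppose $h^+>u(\tau)$, and take $z'=(\min\{t^+,\tau\},u(\tau))\in D$. This point is strictly closer to $z$ than $z^+$ is. Convexity of $u$ gives $h^+-u(\tau)\ge l(t^+-\tau)_+$. By (3.3),

$$
\nabla\phi_\sigma(z)^T(z^+-z')=b\,(h^+-u(\tau))-(a+U(t-\sigma))(t^+-\tau)_+\ge0.
$$

This contradicts the minimality of $z^+$. The last assertion follows from Brouwer's fixed point theorem. ∎

We now let auxiliary variables $y$ control the shift.

**Assumption 3.3.** The set $B\subset\mathbb R^d$ is convex and compact, and $W\subset\mathbb R^d$ is compact with $2W\subset B$. The functions $f$ and $s\ge0$ are $\mathcal C^1$ on $\mathbb R^d$. For all $p\in[0,2]$ and $w\in W$:

- (a) $\frac12\|y\|^2-f(y)-ps(y)$ is convex;
- (b) $2w$ is the only KKT point of $f(y)+ps(y)-w^Ty$ on $B$;
- (c) $s(2w)=0$, and $f(y)-w^Ty$ grows quadratically near $2w$.

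We use two planar sets, so that one is stalled whenever the other is released. Write $x=(y,z)$, with $z=(z_1,z_2)$ and $z_j=(t_j,h_j)$. Define

$$
C=B\times D_1\times D_2,\qquad r(x)=f(y)-u_1(t_1-s(y))-u_2(t_2-s(y)). \tag{3.4}
$$

Then $r(x)=\mathbb E[R(x,\xi)]$, where the second stage is a linear program:

$$
R(x,\xi)=f(y)+\min_{p_1,p_2\in[0,1]}\ \sum_{j=1}^2p_j\big(\xi_j+s(y)-t_j\big).
$$

By (a), $\frac12\|x\|^2-R(x,\xi)$ is a maximum of convex functions of $x$. Hence $r$ is upper-$\mathcal C^2$ with $\rho=1$. It is also $\mathcal C^1$.

**Proposition 3.4.** *Let Assumption 3.3 hold, and let $\sigma_k>0$ for $k\ge0$. One can choose $u_1,u_2$ and a nonempty open set $Z\subset D_1\times D_2$ so that the following hold for every $v\in V=W\times T_0\times T_0$.*

1. *Problem (1.1) has exactly one KKT point $x^*$. For some $\mu>0$, $r_v(x)\ge r_v(x^*)+\mu\|x-x^*\|^2$ on $C$.*
2. *Suppose that $z^{(0)}\in Z$, that the $z$-components of $\bar g_k$ are exact, and that $s(y^{(k)})\ge\sigma_k$ for all $k$. Then $\|x^{(k)}-x^*\|\ge\varepsilon_k$ for all $k\ge0$.*
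3. *If $y\in B$ and $s(y)\ge\sigma_k$, then $r_v(y,\cdot)$ has a KKT point $z$ on $D_1\times D_2$ with $\|(y,z)-x^*\|\ge\varepsilon_k$.*

*Proof.* Put $L_{-1}=L_0=1$ and $k_0=0$. For $m\ge1$, first choose $k_m>k_{m-1}$ such that $\varepsilon_k\le L_{m-1}/2$ for all $k\ge k_m$. Then set

$$
L_m=\min\{L_{m-2}/4,\ \sigma_0,\dots,\sigma_{k_m}\}.
$$

Build $u_1$ from the lengths $L_{-1},L_1,L_3,\dots$ and $u_2$ from $L_0,L_2,L_4,\dots$. Let

$$
Z=\{z:\ 0<t_j<L_j,\ u_j(t_j)<h_j<u_j(L_j),\ j=1,2\}.
$$

Let $w$ be the first block of $v$, and let $\phi_{j,\sigma}$ be the planar objective on $D_j$. Then

$$
r_v(x)=f(y)-w^Ty+\phi_{1,s(y)}(z_1)+\phi_{2,s(y)}(z_2). \tag{3.5}
$$

Moreover,

$$
\nabla_yr_v(x)=\nabla f(y)+p\nabla s(y)-w,\qquad p=\textstyle\sum_jU_j(t_j-s(y))\in[0,2]. \tag{3.6}
$$

At a KKT point, (b) forces $y=2w$. Then $s(y)=0$, and Lemma 3.1 determines $z$. By (b) with $p=0$, the point $2w$ is the unique minimizer of $f(y)-w^Ty$ on $B$. By (c) and compactness, this function grows quadratically on all of $B$. Lemma 3.1 and (3.5) now give assertion 1.

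Given $k$, choose $m\ge1$ with $k_{m-1}\le k\le k_m$. Then $\varepsilon_k\le L_{m-2}/2$. One of the two planar sets has a generation $i\ge1$ with $\omega_i=L_m$ and $\omega_{i-1}=L_{m-2}$. By (3.2), the corresponding component of $z^{(0)}$ lies in $E_i$. Projection onto $C$ acts blockwise, and all shifts up to iteration $k$ are at least $L_m$. By Lemma 3.2, that component is still in $E_i$ at iteration $k$. Assertion 2 follows from (3.2).

For assertion 3, take the KKT point in $E_i$ supplied by Lemma 3.2. In the other planar set, take any minimizer. ∎

It remains to keep $s$ positive along iterates that converge to a zero of $s$.

## 4. Slow convergence with stochastic gradients

Unbiased rounding of one coordinate achieves this, however fine the rounding is.

### 4.1. Problem description

Fix $\bar\alpha\ge1$, $\eta>0$ and any positive numbers $M_k$. Let $B=[0,4]$ and $f(y)=y^2/4$. Choose a compact set $W\subset[0.9,1.1]$ that contains no dyadic rational and has $|W|\ge0.2(1-\delta)$.

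Let $s\ge0$ be a smooth function with zero set $2W$ and $|s''|\le1/8$. A series of bump functions with small coefficients provides one. Since $s'(2w)=0$ for $w\in W$, for each $p\in[0,2]$ and $y\in\mathbb R$ we have

$$
f'(y)+ps'(y)-w=\kappa\,(y-2w)\quad\text{for some }\kappa\in[\tfrac14,\tfrac34]. \tag{4.1}
$$

Thus Assumption 3.3 holds.

Choose negative integer powers $\gamma_k$ of $2$ such that

$$
\gamma_k\le8^{-k-1},\qquad(\bar\alpha\gamma_k)^2\le\min\Big\{M_k,\ \frac{\eta\,64^{-k}}{16\bar\alpha}\Big\}. \tag{4.2}
$$

Let $\sigma_0$ be the minimum of $s$ on $[0,1/2]$, and let $\sigma_{k+1}$ be its minimum on $\gamma_k\mathbb Z\cap B$. These numbers are positive. Proposition 3.4 provides $r$, $C\subset\mathbb R^5$, $Z$ and $V$. The set $V$ fills at least a fraction $1-\delta$ of the cube $[0.9,1.1]\times T\times T$.

At iteration $k$, put $\hat y=y^{(k)}-\nabla_yr_v(x^{(k)})/\alpha_k$. Round $\hat y$ at random to a neighboring point $\tilde y$ of $\gamma_k\mathbb Z$, so that $\tilde y$ has conditional mean $\hat y$. Define

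$$
\bar g_k=g_k+\alpha_k(\hat y-\tilde y,0,0,0,0). \tag{4.3}
$$

### 4.2. Convergence analysis

**Theorem 4.1.** *Let $v\in V$, $x^{(0)}\in(0,1/2)\times Z$ and $\alpha_k\in[1,\bar\alpha]$. The estimates (4.3) are unbiased and satisfy*

$$
\|\bar g_k-g_k\|^2\le\min\{M_k,\ \eta\alpha_k\|d_k\|^2\}.
$$

*Every sample path converges to the unique KKT point $x^*$, and $\|x^{(k)}-x^*\|\ge\varepsilon_k$ for all $k\ge0$.*

*Proof.* By (4.1), $\hat y$ lies between $y^{(k)}$ and $2w$. The endpoints of $B$ belong to the grid, so $\tilde y\in B$ and $y^{(k+1)}=\tilde y$. Thus $s(y^{(k)})\ge\sigma_k$ for all $k$, and Proposition 3.4 gives the lower bound. The errors have mean zero and norm at most $\bar\alpha\gamma_k$, so Lemma 2.1 gives convergence.

Again by (4.1), $|y^{(k+1)}-2w|\ge\frac14|y^{(k)}-2w|-\gamma_k$. Since $|y^{(0)}-2w|\ge1$, induction gives $|y^{(k)}-2w|\ge8^{-k}$. Hence $\|d_k\|\ge8^{-k}/(4\alpha_k)$, and (4.2) yields the error bound. ∎

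## 5. Slow convergence with exact gradients

The rounding in Section 4 depends on $v$ through $\hat y$. We now make a single fixed objective do its work, using two auxiliary variables.

### 5.1. Problem description

Let $e_k$ be the unit vector at angle $(k+1)\pi/6$, and let $n_k=e_{k+3}$, which is orthogonal to $e_k$. Let $\ell_k$ be the linear functional with $\ell_k(e_k)=1$ and $\ell_k(e_{k+1})=0$. Since $e_k+e_{k+2}=\sqrt3\,e_{k+1}$, we have $\ell_k(e_{k+2})=-1$. The construction rests on the identities

$$
\tfrac12e_k+\tfrac{\sqrt3}2n_k=e_{k+2},\qquad \ell_k(w)\,e_{k+2}+w=\ell_{k+1}(w)\,e_{k+1}. \tag{5.1}
$$

The second is checked on the basis $w=e_{k+1},e_{k+2}$.

These identities allow an iterate confined to a line to produce another such iterate, although $w$ varies in two dimensions. To use them, we must prescribe normal derivatives along lines without destroying convexity.

**Lemma 5.1.** *Let $\beta:\mathbb R\to[-\frac12,\frac12]$ be smooth and periodic. There is a smooth function $\Phi$ on $\mathbb R^2$ with*

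$$
\nabla\Phi(t,0)=(0,\beta(t)),\qquad|\Phi(t,\nu)|\le|\nu|,\qquad\|\nabla\Phi\|\le2,\qquad\nabla^2\Phi\succeq-I.
$$

*Proof.* Put $c=\beta/\sqrt{1-\beta^2}$ and, for $\theta>0$,

$$
\Phi(t,\nu)=\sqrt{(\nu+\theta c(t))^2+\theta^2}-\theta\sqrt{1+c(t)^2}.
$$

Then $\Phi(t,0)=0$, $\partial_\nu\Phi(t,0)=\beta(t)$ and $|\partial_\nu\Phi|\le1$. The first term is a convex $1$-Lipschitz function of $\nu+\theta c(t)$, and $c,c',c''$ are bounded. Hence $\partial_t\Phi=O(\theta)$ and $\nabla^2\Phi\succeq-O(\theta)I$, uniformly on $\mathbb R^2$. Take $\theta$ small. ∎

Let $S=[0.9,1.1]\times[9.9,10.1]$ and $Y=[0,3]\times[9.5,21]$. For $w\in S$, put

$$
y^{(2)}(w)=\big(0,\ w_2+\sqrt3(w_1-1)\big)=\ell_2(w)e_2-(0,\sqrt3). \tag{5.2}
$$

**Lemma 5.2.** *There are a compact set $W\subset S$ with $|W|\ge(1-\delta)|S|$, $\mathcal C^1$ functions $\psi$ and $s\ge0$ on $\mathbb R^2$, and numbers $0<\sigma_k\le2^{-k}$, $k\ge1$, with the following properties for all $w\in W$ and $p\in[0,2]$.*

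- (a) *We have $|\psi|\le0.01$. On $\{y_2<9\}$, $\psi=0$ and $s=\sigma_1$.*
- (b) *The function $\frac14\|y\|^2+\psi(y)-ps(y)$ is convex.*
- (c) *We have $\psi(2w)=s(2w)=0$ and $\|\nabla(\psi-ps)(y)\|\le\|y-2w\|/25$ for all $y$.*
- (d) *The sequence defined by (5.2) and $y^{(k+1)}=\frac12y^{(k)}+\nabla\psi(y^{(k)})+w$ stays in $Y$. For all $k\ge2$,*

$$
s(y^{(k)})=\sigma_k,\qquad\nabla s(y^{(k)})=0,\qquad\|\nabla\psi(y^{(k)})\|\le\sigma_k.
$$

*Proof.* We choose smooth cutoffs $\zeta_k:\mathbb R^2\to[0,1]$ and radii $\frac12=\varrho_1\ge\varrho_2\ge\dots>0$. Once these are chosen for an index $k$, we put

$$
A_k=1+\sup\|\nabla\zeta_k\|+\sup\|\nabla^2\zeta_k\|,\qquad\sigma_k=\frac{2^{-k}\varrho_k}{100A_k}. \tag{5.3}
$$

The first cutoff depends only on $y_2$. It equals $1$ for $y_2\le9$ and $0$ for $y_2\ge9.4$.

For $k\ge2$ we also choose smooth periodic functions $\beta_k$ with $|\beta_k|\le\frac12$. They define continuous maps on $S$ by

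$$
y^{(k+1)}(w)=\tfrac12y^{(k)}(w)+w+\sigma_k\beta_k\big(e_k^Ty^{(k)}(w)\big)n_k. \tag{5.4}
$$

The last term has norm below $0.01$, so all these maps take values in $Y$.

Finally, we choose compact sets $S=W_2\supset W_3\supset\cdots$ such that

$$
y^{(k)}(w)-\ell_k(w)e_k\ \text{ takes finitely many values on }W_k. \tag{5.5}
$$

Thus $y^{(k)}(W_k)$ lies in a finite union $\Lambda_k$ of lines parallel to $e_k$. Property (5.5) holds for $k=2$ by (5.2). Stage $k$ of the induction consists of Steps 1–3.

*Step 1: keeping later iterates away from $\Lambda_k$.* For $m\in\{1,2,\dots,\infty\}$, consider the unperturbed continuation

$$
y^{k,m}(w)=2w+2^{-m}\big(y^{(k)}(w)-2w\big).
$$

By (5.5), $W_k$ splits into finitely many pieces on which this map is affine. Its linear part has eigenvalues $2-2^{1-m}$ and $2-2^{-m}$, so it is invertible. Hence the $w\in W_k$ with $y^{k,m}(w)\in\Lambda_k$ for some $m$ form a null set.

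Choose a compact set $W_k'\subset W_k$ that avoids this null set and satisfies $|W_k\setminus W_k'|\le2^{-k}\delta|S|$. The numbers $2^{-m}$, including $0$, also form a compact set. We can therefore choose $\varrho_k\le\varrho_{k-1}$ such that

$$
\operatorname{dist}(y^{k,m}(w),\Lambda_k)\ge3\varrho_k\qquad(w\in W_k',\ 1\le m\le\infty). \tag{5.6}
$$

We also require the strips of half-width $\varrho_k$ around the lines of $\Lambda_k$ to be disjoint.

Whatever the later choices are, (5.3) and (5.4) give $\|y^{(k+m)}-y^{k,m}\|\le\sum_{j=k}^{k+m-1}\sigma_j\le\varrho_k$. Consequently,

$$
\operatorname{dist}(y^{(j)}(w),\Lambda_k)\ge2\varrho_k\qquad(w\in W_k',\ j>k). \tag{5.7}
$$

*Step 2: the cutoff.* By (5.7) for the earlier stages, the compact set $y^{(k)}(W_k')$ misses $\Lambda_j$ for $2\le j<k$. Choose $\zeta_k$ equal to $1$ near this set. Take its support compact, inside the open $\varrho_k$-neighborhood of the set, and disjoint from those $\Lambda_j$. The support lies in $\{y_2\ge9\}$. This choice fixes $\sigma_k$.

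*Step 3: a sawtooth.* Let $\beta_k$ have period $\sigma_k/2$ and satisfy

$$
\sigma_k\beta_k(t)=\tfrac{\sqrt3}2t\quad\text{for }0\le t\le\sigma_k/2-\vartheta.
$$

Since $\sqrt3/4<1/2$, it can be completed smoothly with $|\beta_k|\le\frac12$.

Obtain $W_{k+1}$ from $W_k'$ by removing those $w$ for which $e_k^Ty^{(k)}(w)$ lies in one of the open gaps $(j\sigma_k/2-\vartheta,\ j\sigma_k/2)$, $j\in\mathbb Z$. The removed set decreases to the empty set as $\vartheta\downarrow0$. Choose $\vartheta$ so that its measure is at most $2^{-k}\delta|S|$.

On $W_{k+1}$, the quantity $\sigma_k\beta_k(e_k^Ty^{(k)}(w))-\frac{\sqrt3}2\ell_k(w)$ takes finitely many values. By (5.4) and (5.1), up to a term with finitely many values, $y^{(k+1)}(w)$ equals

$$
\ell_k(w)\big(\tfrac12e_k+\tfrac{\sqrt3}2n_k\big)+w=\ell_{k+1}(w)e_{k+1}.
$$

This is (5.5) for $k+1$, and the induction is complete. The set $W=\bigcap_kW_k$ has measure at least $(1-\delta)|S|$.

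*Step 4: the functions.* Let $\Phi_k$ be given by Lemma 5.1 for $\beta_k$. In the strip around a line $\{n_k^Ty=c\}$ of $\Lambda_k$, put

$$
\psi_k(y)=\sigma_k\zeta_k(y)\,\Phi_k(e_k^Ty,\ n_k^Ty-c).
$$

Put $\psi_k=0$ outside the strips, and $\psi_1=0$. The product rule gives $|\psi_k|\le\sigma_k$ and

$$
\|\nabla(\psi_k-p\sigma_k\zeta_k)\|\le4A_k\sigma_k,\qquad\nabla^2(\psi_k-p\sigma_k\zeta_k)\succeq-6A_k\sigma_kI. \tag{5.8}
$$

The series $\psi=\sum_k\psi_k$ and $s=\sum_k\sigma_k\zeta_k$ converge uniformly together with their gradients. Property (a) is immediate. Property (b) follows from (5.8), because $\sum_k6A_k\sigma_k<\frac12$.

For $w\in W$, the support of $\zeta_k$ is at distance at least $\varrho_k$ from $2w$. This is clear for $k=1$, and for $k\ge2$ it follows from (5.6) with $m=\infty$. Hence $\psi(2w)=s(2w)=0$. Moreover, the gradient in (5.8) has norm at most $2^{-k}\|y-2w\|/25$ at every $y$. Summation proves (c).

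Finally, let $w\in W$ and $k\ge2$. The point $y^{(k)}(w)$ lies on $\Lambda_k$, and $\zeta_k=1$ near it. It lies outside the support of every other $\zeta_j$:

- for $j>k$, by Step 2;
- for $2\le j<k$, by (5.7);
- for $j=1$, because it belongs to $Y$.

At this point, therefore, $s=\sigma_k$, $\nabla s=0$ and $\nabla\psi=\sigma_k\beta_k(e_k^Ty^{(k)})n_k$. So (5.4) is the recursion in (d), which proves (d). ∎

It remains to steer the first two iterations to the point (5.2). Let $B=[0,21]^2$. Let $H$ be the Huber function with $H(0)=0$ and $H'(t)=\max\{-0.1,\min\{t,0.1\}\}$. Define three convex $\mathcal C^1$ functions by

$$
\Psi_0=4-11y_2,\qquad\Psi_1=7-2y_1+H(y_1-1+\sqrt3y_2),\qquad\Psi_2=\tfrac14\|y\|^2+\psi(y).
$$

Join them by the standard regularized maximum

$$
\Psi(y)=\mathbb E\max_{j=0,1,2}\big(\Psi_j(y)+\chi_j\big),
$$

where the $\chi_j$ are independent and uniform on $[-\frac18,\frac18]$. The function $\Psi$ is convex and $\mathcal C^1$. Its gradient is $\sum_j\lambda_j\nabla\Psi_j$, where $\lambda_j$ is the probability that index $j$ attains the maximum. In particular,

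$$
\lambda_j>0\quad\Longrightarrow\quad\Psi_j>\max_i\Psi_i-\tfrac14. \tag{5.9}
$$

Also, $\Psi=\Psi_j$ wherever $\Psi_j$ exceeds the other two by at least $\frac14$. We set $f(y)=\frac12\|y\|^2-\Psi(y)$.

### 5.2. Convergence analysis

**Lemma 5.3.** *The data $B,W,f,s$ satisfy Assumption 3.3, and $\Psi=\Psi_2$ on $\{y_2\ge8\}$.*

*Proof.* For $y_2\ge8$ we have $\Psi_0<0$, $\Psi_2>15$ and

$$
\Psi_2-\Psi_1\ge\big(\tfrac14y_1^2-2.1|y_1|\big)+\big(\tfrac14y_2^2-0.18y_2\big)-7.11>3.
$$

Thus $\Psi=\Psi_2$ there. By Lemma 5.2(b), $\Psi-ps$ is convex on $\{y_2>8\}$. It is convex on $\{y_2<9\}$ because $s$ is constant there. Convexity is a local property, so part (a) of the assumption holds.

For part (b), a KKT point satisfies

$$
y=P_B\big(\nabla\Psi(y)-p\nabla s(y)+w\big). \tag{5.10}
$$

If $y_2\ge9$, Lemma 5.2(c) and nonexpansiveness of $P_B$ give $\|y-2w\|\le(\frac12+\frac1{25})\|y-2w\|$. Hence $y=2w$, and this point does satisfy (5.10).

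Suppose that $y_2<9$. Then $\psi=0$ and $\nabla\psi=\nabla s=0$ at $y$. The second coordinate of (5.10) gives

$$
y_2\ge w_2-11\lambda_0-0.1\sqrt3\ge9.7-11\lambda_0. \tag{5.11}
$$

So $\lambda_0>0$. By (5.9), $\Psi_0>\Psi_2-\frac14$ and $\Psi_0>\Psi_1-\frac14$. These inequalities give $y_2<0.4$ and $y_1>11/8$. Now (5.11) gives $\lambda_0>0.8$, so $\lambda_2<0.2$. Since $y_1>0$, the first coordinate of (5.10) gives

$$
y_1\le w_1+\tfrac12\lambda_2y_1\le1.1+0.1y_1.
$$

Thus $y_1\le11/9$, a contradiction.

For part (c), near $2w$ we have $f(y)-w^Ty=\frac14\|y-2w\|^2-\|w\|^2-\psi(y)$. Lemma 5.2(c) gives $s(2w)=0$ and $|\psi(y)|\le\|y-2w\|^2/50$. ∎

We can now state the main result. Let $Q=S\times T\times T$, a cube of side $1/5$ in $\mathbb R^6$.

**Theorem 5.4.** *Let $\delta\in(0,1)$, and let $\varepsilon_k\in(0,1/2]$ tend to zero. There exist*

- *a convex compact set $C\subset\mathbb R^6$ and a nonempty open set $O\subset C$,*
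- *a $\mathcal C^1$ function $r$ that is upper-$\mathcal C^2$ with modulus $1$, and*
- *a measurable set $V\subset Q$ with $|V|\ge(1-\delta)|Q|$,*

*such that the following hold for every $v\in V$.*

1. *Problem (1.1) has exactly one KKT point $x^*$. For some $\mu>0$, $r_v(x)\ge r_v(x^*)+\mu\|x-x^*\|^2$ on $C$.*
2. *For every $x^{(0)}\in O$, iteration (2.2) with exact gradients and $\alpha_k=1$ converges to $x^*$, and*
$$
\|x^{(k)}-x^*\|\ge\varepsilon_k,\qquad r_v(x^{(k)})-r_v(x^*)\ge\mu\varepsilon_k^2\qquad\text{for all }k\ge0.
$$
3. *The function $r_v+i_C$ does not have the KL property at $x^*$.*

*Proof.* Apply Proposition 3.4 to the data of Lemma 5.3, with the numbers $\sigma_k$ of Lemma 5.2 and $\sigma_0=\sigma_1$. This gives $r$, $C$, $V$, $Z$ and assertion 1.

At $(2,0)$ we have $\Psi_0=4$, $\Psi_1\le3.1$ and $\Psi_2=1$. Hence $\Psi=\Psi_0$ on a nonempty open set $O'\subset B\cap\{y_2<9\}$. Put $O=O'\times Z$.

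By (3.6), whenever $\nabla s(y^{(k)})=0$ the iteration gives

$$
y^{(k+1)}=P_B\big(\nabla\Psi(y^{(k)})+w\big).
$$

From $y^{(0)}\in O'$ we obtain $y^{(1)}=P_B(w_1,w_2-11)=(w_1,0)$. At this point $\Psi_1\ge4.8$, $\Psi_0=4$ and $\Psi_2<1$. Therefore

$$
y^{(2)}=P_B\big(2w_1-3,\ w_2+\sqrt3(w_1-1)\big),
$$

which is the point (5.2). On $Y\subset B$ we have $\Psi=\Psi_2$, so from then on $y^{(k)}$ is the sequence of Lemma 5.2(d). Thus $s(y^{(k)})=\sigma_k$ for all $k\ge0$. Proposition 3.4 and Lemma 2.1 give assertion 2.

For assertion 3, Lemma 5.2(d) gives $\|y^{(k+1)}-2w\|\le\frac12\|y^{(k)}-2w\|+2^{-k}$ for $k\ge2$. Hence $\|y^{(k)}-2w\|=O(k2^{-k})$.

Apply Proposition 3.4(3) at $y^{(k)}$. This gives points $\tilde x^{(k)}\in C$ with $\|\tilde x^{(k)}-x^*\|\ge\varepsilon_k$ whose stationarity residual comes only from the $y$-block:

$$
\pi_k:=\operatorname{dist}\big(0,\nabla r_v(\tilde x^{(k)})+N_C(\tilde x^{(k)})\big)\le\|y^{(k)}-y^{(k+1)}\|=O(k2^{-k}).
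$$

Their accumulation points are KKT points, so $\tilde x^{(k)}\to x^*$. The gaps $\Delta_k=r_v(\tilde x^{(k)})-r_v(x^*)$ therefore tend to zero. On the other hand, $\Delta_k\ge\mu\varepsilon_k^2\ge\mu/(k+2)^2$.

If (2.3) held, concavity would give

$$
\varphi(\Delta_k)\ge\Delta_k\varphi'(\Delta_k)\ge\Delta_k/\pi_k\to\infty.
$$

This contradicts the continuity of $\varphi$ at zero. ∎

**Remark 5.5.** Replacing $r(x)$ by $\lambda^2r(x/\lambda)$ and $C$ by $\lambda C$ preserves the modulus and dilates $Q$. Adding a linear term to $r$ translates $Q$. Thus, for any absolutely continuous distribution of $v$, such as a Gaussian, there is an instance for which the conclusions hold with probability at least $1-\delta$.

**Remark 5.6.** With exact gradients and $\alpha_k=1$, iteration (2.2) is the DC algorithm for the decomposition $(\frac12\|x\|^2+i_C)-(\frac12\|x\|^2-r_v)$. Theorem 5.4 therefore applies to that algorithm too.

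**Remark 5.7.** Deleting the factor $D_2$ and its term in (3.4) lowers the dimension to $4$ in Theorem 5.4 and to $3$ in Theorem 4.1. The lower bounds then hold for $k_{m-1}\le k\le k_m$ with $m$ odd, hence for infinitely many $k$. The other conclusions are unchanged.

## 6. Conclusions

An upper bound on curvature is enough for the SQP method of [1] to reach KKT points. It gives no rate for the distance to the solution or for the objective gap. This remains true for most linear costs in a cube, with a $\mathcal C^1$ objective, a unique KKT point and quadratic growth. Neither sampling condition of [1] restores a rate, and a random linear perturbation need not restore the KL property.

The results have limits. The slow costs fill a fraction $1-\delta$ of the cube, and we do not know whether they can have full measure. The exact example is built for the step size $1/\rho$, while the example that covers all admissible step sizes uses rounding errors. The lower bounds do not concern the smallest stationarity residual seen during a run.

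It would be useful to know whether a Hölder continuous gradient, or sampling noise with a density, restores a rate for almost every cost.
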